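# Discretely Convex Greedy Fans: A coordinate-free characterization of simple base polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual greedy polyhedra share a greedy algorithm and total dual integrality with polymatroids. We ask when they also share discrete convexity. For a regular greedy fan $\Delta$, we show that the sum and intersection theorems hold for all Minkowski sums of faces of integral $\Delta$-submodular polyhedra if and only if the walls of $\Delta$ lie in the braid arrangement, written in the arc coordinates of a directed tree. In that case the polyhedra are ordinary base polyhedra up to a lattice isomorphism. This follows from a theorem on arbitrary simplicial fans with full-dimensional convex support: if the normal vectors of the walls form a unimodular system, then this system is graphic. In particular, a simple polyhedron is affinely isomorphic to a base polyhedron if and only if its edge directions form a binary matroid.

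Keywords: submodularity, greedy fans, discrete convexity, regular matroids

## 1 Introduction

Let $V$ be a finite set, $\mathcal A$ a family of nonempty subsets of $V$, and $f:\mathcal A\to\mathbf R$. We study polyhedra

$$P(f)=\Big\{x\in\mathbf R^V \ \Big|\ \sum_{e\in A}x(e)\le f(A)\ \ (A\in\mathcal A)\Big\} \tag{1.1}$$

over which every nonnegative cost vector can be maximized by a dual greedy algorithm. Besides the polyhedra of Edmonds [6], examples were found by Queyranne, Spieksma and Tardella [18], Faigle and Kern [7], Krüger [14], Frank [8], and Kashiwabara and Okamoto [13]. Hirai [12] unified them through *greedy fans*. Each regular greedy fan $\Delta$ has its own class of $\Delta$-submodular functions, for which the greedy algorithm is valid and (1.1) is totally dual integral.

Polymatroids have two further properties. An integer point of a Minkowski sum is a sum of integer points of the summands (the *sum theorem*), and the intersection of two integral polymatroids is integral (the *intersection theorem*). Both persist under taking faces and Minkowski sums. This paper answers the following question.

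> For which greedy fans do the sum and intersection theorems hold in the class of polyhedra generated from the integral $P(f)$ by faces and Minkowski sums?

By the theory of Danilov and Koshevoy [5], which also underlies the unimodularity theorem for competitive equilibria [2], this happens exactly when the edge directions form a unimodular system. Base polyhedra correspond to graphic systems. There are many other unimodular systems, built from cographic systems and $R_{10}$ [20], and they give other classes of discrete convexity; see [3] for the cographic ones. One might therefore expect some greedy fan to give a new kind of submodularity with both a greedy algorithm and discrete convexity. We show that none does. The obstruction applies to all simplicial fans with full-dimensional convex support:

> If the wall normals of such a fan form a unimodular system, then this system is graphic.

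Section 2 states this result (Theorem 2.1) and derives its consequences. A regular greedy fan has the properties in question exactly when its greedy algorithm can be carried out by moving arcs of a directed tree (Theorem 2.3). Its polyhedra are then base polyhedra in other coordinates (Corollary 2.4). Section 3 proves Theorem 2.1. We use Seymour's decomposition theorem to isolate a nongraphic core, and then show that simpliciality and convexity leave no room for it.

The closest earlier results are as follows. Fujishige [9] showed that the dual greedy polyhedra of Faigle and Kern are submodular flow polyhedra. Our result shows that a network description is forced by discrete convexity. Tomizawa [21] characterized base polyhedra by their edge directions $\chi_u-\chi_v$ in given coordinates (see [10]). For simple polyhedra, Corollary 2.2 removes the coordinates and weakens the hypothesis from graphic to binary. Postnikov, Reiner and Williams [17] described simplicial coarsenings of the braid arrangement, where the graphic structure is assumed from the start. For fans of hyperplane arrangements, the hypothesis of Theorem 2.1 makes the arrangement crystallographic, so this case falls under the classification of Cuntz and Heckenberger [4]. In our setting a wall need not extend to a whole hyperplane, and the fan need not be complete or regular.

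## 2 Discretely Convex Greedy Fans

In this section we state the main theorem and apply it to greedy fans. We follow [16] for matroids and [10] for base polyhedra, which may be unbounded.

### 2.1 Unimodular Wall Systems

A *unimodular system* is a finite spanning set $\mathcal R=-\mathcal R$ of nonzero vectors in a real vector space, all of whose bases generate the same lattice. The pairs $\pm r$ are its *elements*. They form a simple regular matroid, and we apply matroid terminology to $\mathcal R$ itself.

In a fan of dimension $n$, cones of dimensions $n$, $n-1$, $n-2$ and $1$ are called *chambers*, *walls*, *ridges* and *rays*. Walls on the boundary of the support are included.

**Theorem 2.1.** *Let $\Sigma$ be a simplicial fan with full-dimensional convex support. If the normals of its walls, suitably scaled, form a unimodular system $\mathcal R$, then $\mathcal R$ is graphic.*

Simpliciality is needed, since every unimodular system is the wall system of its own hyperplane arrangement. A pointed polyhedron of dimension $n$ is *simple* if each vertex lies on exactly $n$ edges.

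**Corollary 2.2.** *A simple polyhedron is affinely isomorphic to a base polyhedron if and only if its edge directions form a binary matroid.*

*Proof.* The edges of a base polyhedron are parallel to vectors $\chi_u-\chi_v$, which gives the only-if part. Conversely, a real representation of a binary matroid can be scaled to a unimodular system [16, Section 6.6]. Apply Theorem 2.1 to the normal fan, taken in the affine hull of the polyhedron. By unique representability of regular matroids, a linear isomorphism takes all edge directions to vectors $\chi_u-\chi_v$. The image is a base polyhedron by [21]. □

### 2.2 Greedy Fans on Directed Trees

We recall what we need from [12, Section 2]. Let $n=\#V$, and let $\Delta$ be a simplicial subdivision of $\mathbf R^V_+$ whose rays are generated by the characteristic vectors $\chi_A$ $(A\in\mathcal A)$. A *center* of $X\subseteq V$ is a set $A\in\mathcal A$ such that $\chi_A$ lies in every maximal cone of the restriction of $\Delta$ to $\mathbf R^X_+$. The fan $\Delta$ is *greedy* if every nonempty $X$ has a center.

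A *run* is a sequence $(A_i,e_i)_{i=1}^n$ in which $A_i$ is a center of $X_i=V\setminus\{e_1,\dots,e_{i-1}\}$ and $e_i\in A_i$. The chambers of $\Delta$ are the cones $\operatorname{cone}\{\chi_{A_i}\}_{i=1}^n$ of runs. The residual costs in a run are the linear forms $d^i_e$ $(e\in X_i)$ given by

$$d^1_e(w)=w(e),\qquad d^{i+1}_e=\begin{cases}d^i_e-d^i_{e_i}&\text{if } e\in A_i,\\ d^i_e&\text{otherwise.}\end{cases} \tag{2.1}$$

Since $w=\sum_i d^i_{e_i}(w)\chi_{A_i}$, the forms $d^i_{e_i}$ are the wall normals of the chamber. Every $d^i_e$ is a wall normal of $\Delta$, because we may continue the run and delete $e$ at the first opportunity. Thus the wall system of $\Delta$ is the set $\mathcal R(\Delta)$ of all forms $\pm d^i_e$. We regard them as primitive vectors of $\mathbf Z^V$. They include the unit vectors, so $\mathcal R(\Delta)$ is a unimodular system exactly when its matrix is totally unimodular.

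Suppose that $\Delta$ is *regular*, that is, the normal fan of a polyhedron. Then $f$ is $\Delta$-submodular if and only if its piecewise linear interpolation $\hat f$ on $\Delta$ is convex. In that case $\hat f$ is the support function of $P(f)$, and all edges of $P(f)$ are parallel to members of $\mathcal R(\Delta)$. If $f$ is integer-valued, then $P(f)$ has integer vertices. For some integer-valued $f$, the normal fan of $P(f)$ is $\Delta$.

By a *$\Delta$-face* we mean a nonempty face, possibly improper, of $P(f)$ for some integer-valued $\Delta$-submodular $f$. Integer translates of $\Delta$-faces are $\Delta$-faces.

Now let $T$ be a directed tree with node set $W$ and arc set $V$. Every $w\in\mathbf R^V$ can be written as

$$w(e)=p(\operatorname{head}e)-p(\operatorname{tail}e)\qquad(e\in V), \tag{2.2}$$

where $p\in\mathbf R^W$ is unique up to an additive constant. We say that a run *can be carried out on $T$* if the following process, started with $T$, never fails.

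> For $i=1,\dots,n$:
>
> **step 1:** Check that the arcs of $A_i$ all have the same head or all have the same tail. Otherwise fail.
>
> **step 2:** Move this common end of each arc in $A_i\setminus\{e_i\}$ to the other end of $e_i$, and delete $e_i$.

**Theorem 2.3.** *For a greedy fan $\Delta$, the following are equivalent.*

(1) *$\mathcal R(\Delta)$ is a unimodular system.*

(2) *There is a directed tree with arc set $V$ such that, in the coordinates (2.2), every member of $\mathcal R(\Delta)$ has the form $p(u)-p(v)$.*

(3) *There is a directed tree on which every run of $\Delta$ can be carried out.*

*If $\Delta$ is regular, they are also equivalent to each of the following.*

(4) *For any $\Delta$-faces $F_1,\dots,F_k$, we have $(F_1+\dots+F_k)\cap\mathbf Z^V=(F_1\cap\mathbf Z^V)+\dots+(F_k\cap\mathbf Z^V)$.*

(5) *If $Q$ and $Q'$ are Minkowski sums of $\Delta$-faces, then every vertex of $Q\cap Q'$ is integral.*

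*Proof.* (1) ⇒ (2). By Theorem 2.1, $\mathcal R(\Delta)$ represents the cycle matroid of a connected graph, in which the unit vectors form a spanning tree. Hence its matrix has the same support as a network matrix. Totally unimodular signings are unique up to the signs of rows and columns, so a suitable orientation of the tree gives (2).

(2) ⇒ (1) holds because network matrices are totally unimodular.

(2) ⇔ (3). Represent the form $p(u)-p(v)$ by the arc from $v$ to $u$. Then step 2 is the update (2.1), so (3) implies (2). Conversely, assume (2). For distinct $e,e'\in A_i$ we have $d^i_e-d^i_{e'}\in\mathcal R(\Delta)$, so the current arcs $e$ and $e'$ share a head or a tail. They do not share both. Hence all arcs of $A_i$ share a head or all share a tail.

The remaining implications follow the argument of [5].

(1) ⇒ (4), (5). Let $z$ be an integer point of $\sum_iF_i$. Take a vertex $(x_1,\dots,x_k)$ of the pointed polyhedron defined by $x_i\in F_i$ and $\sum_ix_i=z$. Let $G_i$ be the smallest face of $F_i$ containing $x_i$, and let $v_i$ be a vertex of $G_i$. The direction spaces of the $G_i$ are independent, and each has a basis in $\mathcal R(\Delta)$. By (1), the integer vector $\sum_i(x_i-v_i)$ has integer coordinates in the union of these bases. So each $x_i$ is integral.

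For (5), let $x$ be a vertex of $Q\cap Q'$. The smallest faces of $Q$ and $Q'$ containing $x$ have independent direction spaces spanned by members of $\mathcal R(\Delta)$. They have integer vertices $v$ and $v'$. Apply the same argument to $(x-v)-(x-v')$.

(4) or (5) ⇒ (1). If (1) fails, there are a basis $d_1,\dots,d_n$ in $\mathcal R(\Delta)$ and an integer vector $z=\sum_it_id_i$ with $0\le t_i<1$ and $t_1>0$. Translating edges of a polyhedron with normal fan $\Delta$, we obtain $\Delta$-faces $F_i$ with $[0,d_i]\subseteq F_i\subseteq\mathbf Rd_i$. The point $z$ violates (4). The polyhedra $F_1+z-d_1$ and $F_2+\dots+F_n$ meet exactly in the nonintegral point $z-t_1d_1$, which violates (5). □

For $x\in\mathbf R^V$, let $\partial x\in\mathbf R^W$ be the vector of net inflows on $T$. The map $\partial$ is a lattice isomorphism onto the hyperplane of vectors with sum zero.

**Corollary 2.4.** *Let $\Delta$ be a regular greedy fan satisfying (2) with a tree $T$, and let $f$ be $\Delta$-submodular. For each $S\subseteq W$ with no leaving arc, put $g(S)=\hat f(\chi_{\mathrm{in}(S)})$, where $\mathrm{in}(S)$ is the set of entering arcs. Then $g$ is submodular, and $\partial P(f)$ is its base polyhedron.*

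*Proof.* Under (2.2) we have $\langle w,x\rangle=\langle p,\partial x\rangle$, so $p\mapsto\hat f(w)$ is the support function of $\partial P(f)$. By (2), it is linear on each chamber of the braid arrangement in its domain. It is therefore the Lovász extension of $g$. Since it is convex, the claim follows from [15], [10]. □

**Example 2.5.** For the barycentric subdivision, $T$ is a star with a common head. More generally, consider the fan of antichains of a poset in which each element has at most one upper cover (cf. [7]). The center of $X$ is its set of maximal elements. Give the maximal elements of the poset a common head, and let the head of every other element be the tail of its upper cover. Every run can be carried out on this tree.

**Example 2.6.** Let $k\ge3$ and $V=\{a_i,b_i\mid i\in\mathbf Z/k\mathbf Z\}$. Consider the acyclic, and hence regular, greedy fan in which the sets $\{a_i,b_i\}$ have the highest priority, followed by the sets $\{b_i,a_{i+1}\}$ and then the singletons [12, Section 3.1]. With $r_i=w(a_i)-w(b_i)$, its wall normals are

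$$w(a_i),\qquad w(b_i),\qquad r_i,\qquad r_i+r_{i+1}.$$

For odd $k$, the forms $r_i+r_{i+1}$ are independent and their sum is divisible by $2$. Hence (1) fails.

For even $k$, take nodes $h,m_i,l_i$. Put $a_i=(h,m_i)$ and $b_i=(l_i,m_i)$ for even $i$, and interchange the two arcs for odd $i$. Then $r_i=(-1)^i(p(l_i)-p(h))$, and (2) holds.

In Example 2.6, the incidence matrix of $\mathcal A$ is totally unimodular for every $k$. So any two $\Delta$-faces have an integral intersection even when $k$ is odd, and the Minkowski sums cannot be omitted from (5). A related condition on pairs of cones, called strong unimodularity, is studied in [22]. We do not classify the fans with this weaker, pairwise property.

## 3 Simplicial Fans with Unimodular Walls

In this section we prove Theorem 2.1. Let $\Sigma$ lie in an $n$-dimensional space $E$, so that $\mathcal R\subseteq E^*$. Let $C$ be its support and $C^\circ$ the interior of $C$. We suppose throughout that $\mathcal R$ is not graphic, and derive a contradiction.

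### 3.1 The Core of a Unimodular System

A *triangle* is a circuit with three elements. A matroid is *internally 4-connected* if it is 3-connected and has no 3-separation with at least four elements on each side. We use the following known facts; see [16].

**(U1)** Modulo a subspace spanned by members of a unimodular system, the nonzero images of the members form a unimodular system. A plane contains at most three elements of a unimodular system.

**(U2)** Each circuit has a linear dependency with coefficients $\pm1$. Unimodular systems with isomorphic matroids are linearly isomorphic.

**(U3)** An internally 4-connected regular matroid is graphic, cographic, or $R_{10}$ (Seymour [20]). The matroid $R_{10}$ has ten elements, rank five, and no triangle.

**(U4)** Let $X$ and $J$ be disjoint sets, each with at least two elements, in a 3-connected matroid. Then there is a minor on $X\cup J$, with unchanged restrictions to $X$ and to $J$, in which $\operatorname{rank}X+\operatorname{rank}J-\operatorname{rank}(X\cup J)\ge2$. This is a case of Tutte's linking theorem in the form given in [11].

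The next lemma is a variant of the star-shaped form of Seymour's decomposition (cf. [1]).

**Lemma 3.1.** *There are a decomposition $E^*=U\oplus\bigoplus_zK_z$, with projection $\theta$ onto $U$, and subspaces $Z_z\subseteq U$ with the following properties.*

(a) *Each $K_z$ is spanned by members of $\mathcal R$.*

(b) *The unimodular system $N=\theta(\mathcal R)\setminus\{0\}$ is nongraphic and internally 4-connected.*

(c) *The $Z_z$ are, without repetition, the spans of the triangles of $N$ and of the elements of $N$ lying in no triangle.*

(d) *Each member of $\mathcal R$ lies in one of the spaces $U_z=Z_z\oplus K_z$.*

*Proof.* Consider decompositions satisfying (a) and the following weaker conditions:

- $N$ is nongraphic;
- each $Z_z$ is zero or the span of an element or a triangle of $N$;
- each member of $\mathcal R$ lies in $U$ or in some $U_z$.

One such decomposition is $U=E^*$. Choose one with $N$ smallest.

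Suppose that $N$ is not internally 4-connected. Take a $k$-separation $(X_1,X_2)$ with $k\le3$ minimal, having at least four elements on each side if $k=3$. The space $Z=\operatorname{span}X_1\cap\operatorname{span}X_2$ has dimension $k-1$. We claim that $Z$ has a complement $K$ in $\operatorname{span}X_2$, spanned by members of $X_2$, such that the set $Y$ of nonzero projections of $X_2$ to $Z$ along $K$ is empty, an element, or a triangle, for $k=1,2,3$ respectively.

This is clear for $k\le2$. Let $k=3$. The set $X_2$ contains a circuit $J$, since otherwise it would be a line with at least four points in the dual matroid. Apply (U4) to $X_1$ and $J$. After contracting some members of $X_2$, the space $Z$ is still a plane and lies in the span of the circuit $J$. Contract members of $J$ outside $Z$, one at a time, until $J$ is a triangle. This triangle spans $Z$. Extending the contracted subspace to a complement proves the claim.

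The same construction on the other side gives the same set $Y$, by (U1) applied to the sum of the two complements. Both $X_1\cup Y$ and $X_2\cup Y$ are unimodular systems. If both were graphic, gluing their graphs along $Y$ would show that $N$ is graphic. So we may assume that $X_1\cup Y$ is not graphic.

Each $Z_z$ lies in $\operatorname{span}X_1$ or in $\operatorname{span}X_2$, since a triangle has two elements on the same side. Replace $U$ by $\operatorname{span}X_1$. Replace the indices $z$ with $Z_z\subseteq\operatorname{span}X_2$ by one new index, whose two spaces are $Z$ and the sum of $K$ and these $K_z$.

Property (a) is preserved. Indeed, a member of $X_2\cap K$ lies outside $\operatorname{span}X_1$, so any preimage of it in $\mathcal R$ lies in $U$ or in a replaced $U_z$. The three weaker conditions are also preserved. The new system $X_1\cup Y$ is smaller than $N$, a contradiction.

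Thus (b) holds. To obtain (c) and (d), assign each index $z$ to one of the subspaces listed in (c) that contains $Z_z$, and add up the $K_z$ assigned to each subspace. □

We call $N$ the *core* and the indices $z$ *types*. By (U3), either $N$ is $R_{10}$, or $N$ consists of the edge coordinates on the space of circulations of a simple 3-connected nonplanar graph $H$. In the latter case we identify elements of $N$ with edges, and write $\delta(z)$ for the set of edges at a vertex $z$. The graph $H$ has at least nine edges and the following properties.

**(H1)** The triangles of $N$ are the sets $\delta(z)$ for vertices $z$ of degree three. We name the corresponding types by these vertices.

**(H2)** No vertex of degree three lies on a cycle of length three.

**(H3)** If $z,z'$ are adjacent vertices of degree three and $o$ is any vertex, then $H-\{z,z',o\}$ is connected.

Indeed, a failure would divide the edges into two sets of size at least four with at most three common vertices. For (H1), a nontrivial three-edge cut has at least three edges inside each shore, and we distribute the cut edges to both sides. For (H2), take the cycle together with the third edge at the vertex. For (H3), if the graph is disconnected, then each component has at least two vertices by (H2), and we take the edges meeting one component.

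For distinct vertices $y,z$, the graph $H-\{y,z\}$ is connected. Therefore:

**(H4)** Every linear dependency among $\delta(y)\cup\delta(z)$ is a combination of the conservation laws at $y$ and $z$.

It follows that, for distinct types $y$ and $z$, the space $U_y\cap U_z=Z_y\cap Z_z$ is zero unless $y$ and $z$ are adjacent vertices of degree three. In that case it is spanned by the edge $yz$. For $R_{10}$ these intersections are all zero.

**Lemma 3.2.** *Every triangle of $\mathcal R$ lies in exactly one $U_z$; call $z$ its type. If three triangles pairwise meet in three distinct elements, then they have the same type.*

*Proof.* A triangle contained in $U$ is a triangle of $N$. Otherwise some member has a nonzero component in some $K_z$, and then so does a second member. These two lie in $U_z$ and span the third. The type is unique because $\dim(U_y\cap U_z)\le1$ for $y\ne z$.

For the same reason, if two of the three triangles have the same type, then so does the third. Three different types would contradict (H2). □

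### 3.2 Bends and Shared Edges

A cone of $\Sigma$ is *inner* if it meets $C^\circ$. Two chambers are *adjacent* if they have a common wall, and a *gallery* is a sequence of successively adjacent chambers. Since $C$ is convex, any two chambers are joined by a gallery. Moreover, removing the cones of codimension at least three leaves $C^\circ$ simply connected. This gives the following standard fact.

**(G)** If an antisymmetric function on pairs of adjacent chambers sums to zero around every inner ridge, then it sums to zero along every closed gallery.

For a ray $\rho$, the cones $\sigma+\mathbf R\rho$ with $\rho\subseteq\sigma$ subdivide the convex cone $C_\rho=C+\mathbf R\rho$. Hence the same facts hold for the chambers containing $\rho$.

By (U1), we may identify each ray with the generator $\rho$ on which $\mathcal R$ takes the values $0,\pm1$. For a chamber $\sigma$ containing $\rho$, let $\rho^\sigma\in\mathcal R$ be the form equal to $1$ on $\rho$ and to $0$ on the other rays of $\sigma$. We call it the *form of $\rho$ in $\sigma$*. It is the inner normal of the wall opposite to $\rho$.

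A *bend* of $\rho$ is a pair of adjacent chambers $\sigma,\sigma'$ containing $\rho$ with $\rho^\sigma\ne\rho^{\sigma'}$. If $a\in\mathcal R$ is the normal of their common wall, then $\rho^{\sigma'}-\rho^\sigma=\pm a$. So $\rho^\sigma,\rho^{\sigma'},a$ form a triangle, whose type is called the *type* of the bend.

Let $\mathcal R_z$ be the union of the triangles of all bends of type $z$. An element lying in the triangle of no bend is put into $\mathcal R_z$ for one type $z$ such that $U_z$ contains it. Then $\mathcal R=\bigcup_z\mathcal R_z$ and $\mathcal R_z\subseteq U_z$. An element is *shared* if it belongs to two sets $\mathcal R_z,\mathcal R_{z'}$. It is then the edge $zz'$ of $H$, and it occurs in bends of both types.

**Lemma 3.3.** *Around an inner ridge $\tau$ containing $\rho$, all bends of $\rho$ have the same type.*

*Proof.* Consider two consecutive bends around $\tau$. Suppose that they change the form of $\rho$ from $u_0$ to $u_1$ and from $u_1$ to $u_2$, across walls with normals $a$ and $b$. If $a=\pm b$, their triangles coincide. If $a\ne\pm b$ and the plane $\tau^\perp$ contains a third element, apply Lemma 3.2 with the triangle in $\tau^\perp$.

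Otherwise exactly four chambers surround $\tau$. The changes of the form sum to zero, so both walls with normal $b$ give bends. One of these has a triangle containing $u_0$ and $b$, and Lemma 3.2 applies again. □

**Lemma 3.4.** *The core is cographic, and $H$ has a vertex $o$ with the following properties.*

(1) *Every vertex $z\ne o$ has degree three and satisfies $\delta(z)\subseteq\theta(\mathcal R_z)$.*

(2) *Every edge not incident with $o$ is shared.*

(3) *If $o$ has degree three and no edge at $o$ is shared, then $\mathcal R_o\subseteq K_o$.*

*Proof.* Let $N_z$ be the set of elements of $N$ in $\theta(\mathcal R_z)$, and let $D$ be the set of types with $\#N_z=3$. Let $\Gamma$ be the set of shared elements, and let $\Gamma'\supseteq\Gamma$ be the set of elements lying in two of the $N_z$. Members of $\mathcal R\cap K_z$ belong to $\mathcal R_z$. Hence $L_z=\operatorname{span}\mathcal R_z$ has dimension $\dim K_z+\operatorname{rank}N_z$.

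Consider families of linear functions on the spaces $L_z$ that agree on the shared elements. They form a space of dimension at least $\sum_z\dim L_z-\#\Gamma$. Such a family defines a function on $\mathcal R$ that respects the linear relation of every bend. By following galleries, we see that it is determined by its values on the $n$ normals of one chamber. Therefore

$$\sum_z\operatorname{rank}N_z-\#\Gamma\le\operatorname{rank}N .$$

Since $\sum_z\operatorname{rank}N_z=\#N+\#\Gamma'-\#D$, where $\#N$ counts elements, we obtain

$$\#N-\operatorname{rank}N+\#(\Gamma'\setminus\Gamma)\le\#D. \tag{3.1}$$

For $R_{10}$ this gives $5\le0$. So $N$ is cographic, and $\#N-\operatorname{rank}N$ is the number of vertices of $H$ minus one.

If some vertex $o$ is not in $D$, then (3.1) shows that all other vertices are in $D$ and $\Gamma'=\Gamma$. This gives (1), (2) and (3). If all vertices are in $D$, then all edges are in $\Gamma'$ and at most one is not shared. Take $o$ to be an end of that edge, or any vertex if there is none. In this case (3) is vacuous. □

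We fix this vertex $o$. The types are now the vertices other than $o$, together with $o$ if it has degree three.

**Lemma 3.5.** *Every shared edge takes both signs on $C$.*

*Proof.* Suppose that a shared edge $c=zz'$ is nonnegative on $C$. Then $F=C\cap c^\perp$ is a facet of $C$, and $c$ is the normal of no inner wall. So whenever $c$ occurs in the triangle of a bend, it is the form of the bending ray in one of the two chambers. That chamber has a wall in $F$. Call it a $z$-chamber or a $z'$-chamber according to the type of the bend.

Consider two walls in $F$ with a common ridge $\tau$. Modulo the span of $\tau$, the chambers around $\tau$ subdivide a half-plane. By (U1) there are two or three of them. If there are two, the ray opposite to $F$ is the same in both and has the form $c$ in both. If there are three, then in each outer chamber the ray opposite to $F$ bends towards the middle chamber. Both bends have the triangle in $\tau^\perp$, so the outer chambers are both $z$-chambers or both $z'$-chambers.

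Take a shortest chain of neighboring walls in $F$ from a $z$-chamber $\sigma_1$ to a $z'$-chamber $\sigma_2$. By minimality, it has no step of the second kind. It therefore gives a gallery from $\sigma_1$ to $\sigma_2$ along which a single ray $\rho$ has the form $c$. Let $(\sigma_1,\sigma_1')$ and $(\sigma_2,\sigma_2')$ be bends of $\rho$ of types $z$ and $z'$.

**(Claim.)** *The chambers $\sigma_1'$ and $\sigma_2'$ are joined by a gallery of chambers containing $\rho$ in which the form of $\rho$ is never $c$.*

Let $\psi$ be the continuous function on $C_\rho$ equal to $c-\rho^\sigma$ on $\sigma+\mathbf R\rho$. It is nonnegative, because $c$ is nonnegative on all rays and $c(\rho)=1$. Choose interior points $p\in\sigma_1'$ and $q\in\sigma_2'$. Then $\psi(p)>0$ and $\psi(q)>0$.

The set $\mathcal R\cap\rho^\perp$ spans $\rho^\perp$ and contains the facet normals of $C_\rho$. By conformal decomposition [19], we can write $q-p=\xi_1+\dots+\xi_m$ modulo $\mathbf R\rho$ so that:

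- each $\xi_j\notin\mathbf R\rho$ is annihilated by $n-2$ independent members of $\mathcal R\cap\rho^\perp$;
- for $r\in\mathcal R\cap\rho^\perp$, the number $r(\xi_j)$ is zero or has the sign of $r(q-p)$.

In particular, $p+\sum_jt_j\xi_j$ lies in the interior of $C_\rho$ whenever all $t_j\in[0,1]$.

By (U1), the restrictions of $\mathcal R$ to the plane spanned by $\rho$ and $\xi_j$ give at most three elements. One of them vanishes on $\rho$. Hence $u(\xi_j)$ takes at most two values as $u$ ranges over the members of $\mathcal R$ with $u(\rho)=1$, and one of these values is $c(\xi_j)$. Consequently $\psi$ is nondecreasing everywhere, or nonincreasing everywhere, in the direction $\xi_j$.

Go from $p$ to $q$ by using first the nondecreasing directions and then the others. Along this path $\psi\ge\min\{\psi(p),\psi(q)\}>0$. A small perturbation of the path avoids the ridges, and this proves the claim.

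Put $\iota(\sigma)=0$ if $\rho^\sigma=c$, and $\iota(\sigma)=1$ otherwise. For adjacent chambers containing $\rho$, put $\omega(\sigma,\sigma')=\iota(\sigma')-\iota(\sigma)$ if they form a bend of $\rho$ of type $z$, and $\omega(\sigma,\sigma')=0$ otherwise. By Lemma 3.3, $\omega$ sums to zero around every inner ridge containing $\rho$. But it sums to $1$ along the closed gallery $\sigma_1,\sigma_1',\dots,\sigma_2',\sigma_2,\dots,\sigma_1$. This contradicts (G). □

### 3.3 Gluing Points of the Support

Here we show that, within $C^\circ$, the coordinates in $U_z$ and $U_{z'}$ constrain each other only through the shared edge $zz'$. Let $S_z$ be the set of inner facet normals of $C$ that belong to $\mathcal R_z$. A point lies in $C^\circ$ if and only if all members of all $S_z$ are positive on it.

**Lemma 3.6.** *Let $y\ne o$. If a subspace spanned by members of $\mathcal R\cap U_y$ meets $Z_y$ in a line, then this line is spanned by an edge at $y$.*

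*Proof.* Choose a minimal set $I$ of the given members whose span contains the line. Fix $u\in I$ and put $P=\operatorname{span}(I\setminus\{u\})$. Then $P\cap Z_y=0$, and $u$ spans the line modulo $P$. If $y$ is not adjacent to $o$, its three edges belong to $\mathcal R$, and (U1) gives the result.

Otherwise let $\delta(o)=\{t,t_1,\dots,t_m\}$ with $t=yo$, and put

$$P'=P+\sum_{z\ne y}K_z+\operatorname{span}\{t_2,\dots,t_m\}.$$

By Lemma 3.4 (1), each $t_j$ is congruent to a member of $\mathcal R$ modulo $\sum_{z\ne y}K_z$. So $P'$ is spanned by members of $\mathcal R$. Comparing components in the spaces $K_z$ and then using (H4) gives $P'\cap Z_y=0$.

Modulo $P'$, the edge $t$ is congruent to $\pm t_1$ and hence to a member of $\mathcal R$. The other two edges at $y$ belong to $\mathcal R$. Now apply (U1) modulo $P'$. □

**Lemma 3.7.** *Let $y\ne o$, let $p\in C^\circ$, and let $\xi$ be a linear function on $Z_y$. If $t=yo$ is an edge, assume that $\xi(t)=t(p)$. Then $\xi$ extends to a linear function on $U_y$ that is positive on $S_y$.*

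*Proof.* Otherwise, by the theorem of the alternative, there is a nonzero $\mu\ge0$ such that $v=\sum_{s\in S_y}\mu_ss$ lies in $Z_y$ and $\xi(v)\le0$. We may take $\mu$ on an extreme ray of the cone $\{\mu\ge0\mid\sum_s\mu_ss\in Z_y\}$. The form $v$ is positive on $C^\circ$, and by extremality the span of the support of $\mu$ meets $Z_y$ in the line $\mathbf Rv$.

By Lemma 3.6, $v$ is a multiple of an edge at $y$. By Lemma 3.5 this edge is not shared, so it is $yo$. Then $\xi(v)=v(p)>0$, a contradiction. □

**Lemma 3.8.** *Let $c=zz'$ be a shared edge, and let $p,q\in C^\circ$ satisfy $c(p)=c(q)$. Then some $s\in C^\circ$ agrees with $p$ on $U_z$ and with $q$ on $U_{z'}$.*

*Proof.* By (H2) and symmetry, we may assume that $z'\ne o$ and that the two edges at $z'$ other than $c$ do not end at $o$. By (H3), these two edges lie on a cycle avoiding $z$ and $o$.

The restriction of $p$ to $U$ is a circulation. Adding a multiple of this cycle gives a circulation $\xi$ that agrees with $q$ on $\delta(z')$ and with $p$ on $\delta(z)\cup\delta(o)$. Extend $\xi$ by $q$ on $U_{z'}$, by $p$ on $U_z$, and by $p$ on $U_o$ if $o$ is a type. On each remaining $U_y$, extend it by Lemma 3.7. These extensions define the required point. □

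### 3.4 Colors of Rays

We repeatedly use the following observation. Suppose that all linear pieces of a continuous piecewise linear function $\varphi$ on a convex cone belong to $U_z$. Then $\varphi$ is constant on segments parallel to $U_z^\perp$. Hence, if interior points $p$ and $s$ agree on $U_z$, then

$$\varphi(s+h)=\varphi(p+h)\qquad\text{for all small }h\in E. \tag{3.2}$$

**Lemma 3.9.** *All bends of a ray $\rho$ have the same type.*

*Proof.* Suppose not. The chambers containing $\rho$ are joined by galleries, so some form $c$ of $\rho$ occurs in bends of $\rho$ of two types $z$ and $z'$. Then $c=zz'$ is shared and $c(\rho)=1$.

By Lemma 3.3 and (G), there is a continuous piecewise linear function $\varphi_z$ on $C_\rho$ with the following properties. It vanishes on one chamber. Its linear piece changes by $\rho^{\sigma'}-\rho^\sigma$ across each bend $(\sigma,\sigma')$ of $\rho$ of type $z$, and it does not change across other walls. All its linear pieces lie in $U_z$. Define $\varphi_{z'}$ in the same way.

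Choose $p$ and $q$ in the relative interiors of the common walls of bends of $\rho$ of types $z$ and $z'$. Let $a$ and $b$ be the normals of these walls. After adding a nonnegative multiple of $\rho$ to one of the points, we have $c(p)=c(q)$. Take $s$ from Lemma 3.8.

By (3.2), near $s$ the function $\varphi_z$ is nondifferentiable exactly on $a^\perp$, and $\varphi_{z'}$ exactly on $b^\perp$. The forms $a$ and $b$ are independent, since they vanish on $\rho$ and $U_z\cap U_{z'}=\mathbf Rc$. A generic point of $a^\perp\cap b^\perp$ near $s$ thus determines an inner ridge around which $\rho$ has bends of both types. This contradicts Lemma 3.3. □

The *color* of a ray is the type of its bends. A ray with no bend has only one form, and we give it any color $z$ for which $\mathcal R_z$ contains that form. Thus all forms of a ray of color $z$ belong to $\mathcal R_z$.

Let $\lambda_\rho$ be the continuous function on $C$ equal to $\rho^\sigma$ on each chamber $\sigma$ containing $\rho$, and to zero on all other chambers. If $\rho$ has color $z$, then (3.2) applies to $\lambda_\rho$.

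**Lemma 3.10.** *Let $c=zz'$ be a shared edge, taken with either sign.*

(1) *All rays that have the form $c$ in some chamber have the same color.*

(2) *The set $C\cap c^\perp$ is a union of walls.*

*Proof.* By Lemma 3.5, all walls in $c^\perp$ are inner. If $\rho^\sigma=c$, then $\lambda_\rho=\max\{c,0\}$ near every relative interior point of the wall of $\sigma$ opposite to $\rho$.

(1) Suppose that rays $\rho$ and $\rho'$ of colors $z$ and $z'$ both have the form $c$. Choose such points $p$ and $q$ for them, and take $s$ from Lemma 3.8. Near $s$ we have $\lambda_\rho=\lambda_{\rho'}=\max\{c,0\}$. So two different rays have the same form in one chamber, which is impossible.

(2) Let $X$ be the union of the walls in $c^\perp$. It is closed and nonempty. Suppose that there is a point $p\in(C^\circ\cap c^\perp)\setminus X$. Then some inner ridge $\tau$ lies in exactly one wall of $X$. In each of the two chambers containing this wall, the opposite ray bends across the next wall around $\tau$. Both bends have the triangle in $\tau^\perp$, of type $z$, say. By (1), every ray with a form $\pm c$ has color $z$.

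The edge $c$ also lies in the triangle of a bend $(\sigma,\sigma')$ of some ray $\rho'$ of color $z'$. It is the normal of $\sigma\cap\sigma'$ or of one of the two walls opposite to $\rho'$. In each case $\lambda_{\rho'}$ is nondifferentiable along this wall. Choose $q$ in its relative interior, and take $s$ from Lemma 3.8. By (3.2) for $\lambda_{\rho'}$, the set $X$ contains a neighborhood of $s$ in $c^\perp$.

Hence there are arbitrarily small $h\in c^\perp$ such that $s+h$ lies in the relative interior of a wall in $X$. The opposite ray $\rho$ on the positive side has color $z$, and $\lambda_\rho=\max\{c,0\}$ near $s+h$. By (3.2), the same holds near $p+h$, so $p+h\in X$. This contradicts $p\notin X$, since $X$ is closed. □

**Lemma 3.11.** *Suppose that $z\ne o$ and that all three edges at $z$ are shared. Then every ray with a form $\pm c$, where $c\in\delta(z)$, has color $z$.*

*Proof.* The three edges belong to $\mathcal R$, so they take values in $\{0,\pm1\}$ on every ray. Thus, in the plane $E/Z_z^\perp$, the image of every ray lies on one of the three lines defined by these edges. The image of $C$ is a convex cone generated by such vectors, and each edge takes both signs on it. It is therefore the whole plane, and $Z_z^\perp$ meets $C^\circ$.

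By Lemma 3.10 (2), $Z_z^\perp$ contains an inner ridge surrounded by six chambers. Around this ridge, each of the six forms $\pm c$ is the form of a ray with a bend whose triangle is $\delta(z)$. The result follows from Lemma 3.10 (1). □

### 3.5 Proof of Theorem 2.1

Let $y$ be any neighbor of $o$, and write $\delta(y)=\{r,r',t\}$ with $t=yo$. By (H2), the other ends of $r$ and $r'$ are not adjacent to $o$. Lemma 3.11 applies to them, so no ray of color $y$ has a form $\pm r$ or $\pm r'$. It follows that $t$ is not shared, since otherwise Lemma 3.11 would also apply to $y$. In particular, no edge at $o$ is shared.

Put $\mathcal R'=\mathcal R_y\setminus\{\pm r,\pm r'\}$. No element of $\mathcal R'$ is shared. Hence, for every ray $\rho$ of every chamber $\sigma$,

$$\rho\text{ has color }y\iff\rho^\sigma\in\mathcal R'. \tag{3.3}$$

The hyperplanes $r^\perp$ and $r'^\perp$ cut $C$ into closed full-dimensional convex cones, which we call *regions*. By Lemma 3.10 (2), each region is a union of chambers. We prove two claims.

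**(Claim 1.)** *The span $E_y$ of the rays of color $y$ in a chamber is the same for all chambers. The span $E_R$ of the other rays is the same for all chambers in a region $R$.*

Cross a wall with normal $a$. The two exchanged rays have the forms $a$ and $-a$.

If $a\in\mathcal R'$, both exchanged rays have color $y$, and no ray of another color bends. So the rays of other colors and their forms are unchanged. The space $E_y$ is the common kernel of these forms, so it is unchanged too.

If $a\notin\mathcal R'$, the rays of color $y$ are unchanged. If also $a\ne\pm r,\pm r'$, none of them bends. Then the common kernel $E_R$ of their forms is unchanged. This proves Claim 1.

Since $r$ and $r'$ are forms of rays of other colors, they vanish on $E_y$.

**(Claim 2.)** *There are four regions.*

It suffices to find a point of $C^\circ$ on which all of $U$ vanishes. For this we need, for each type $z$, a linear function on $U_z$ that is zero on $Z_z$ and positive on $S_z$. For $z=o$, it exists by Lemma 3.4 (3). For $z\ne o$ not adjacent to $o$, it exists by Lemma 3.7.

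For a neighbor $y$ of $o$, take a point in the relative interior of a cone $\sigma\cap E_y$, where $\sigma$ is a chamber. The space $Z_y$ vanishes on this point. By Lemma 3.5 we have $S_y\subseteq\mathcal R'$. So each member of $S_y$ is nonzero on $E_y$ by (3.3). Being nonnegative on $C$, it is positive at the chosen point. This proves Claim 2.

We now describe $\mathcal R'$. Let $\mathcal K$ be the set of restrictions to $E_y$ of members of $\mathcal R'$. For $k\in E_y^*$ and a region $R$, let $k^R$ be the extension of $k$ that vanishes on $E_R$. Every region contains $C\cap E_y$. Hence every cone $\sigma\cap E_y$ is a face of some chamber in every region. By (3.3),

$$\mathcal R'=\{k^R\mid k\in\mathcal K,\ R\text{ a region}\}.$$

If $R$ and $R'$ are adjacent across $r^\perp$, then $k^R$ and $k^{R'}$ agree on a common wall, so they differ by a multiple of $r$. The same holds for $r'$.

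Fix a region $R_0$ and identify $k$ with $k^{R_0}$. Then $\mathcal K\subseteq\mathcal R'$ and $\operatorname{span}\mathcal K\cap Z_y=0$. By Claim 2, there are linear functions $\alpha,\beta$ on $\operatorname{span}\mathcal K$ such that $\mathcal R'$ consists of the vectors

$$k,\qquad k+\alpha(k)r,\qquad k+\beta(k)r',\qquad k+\alpha(k)r+\beta(k)r'\qquad(k\in\mathcal K). \tag{3.4}$$

By Lemma 3.4 (1), some $u\in\mathcal R_y$ has $\theta(u)=t$. Form a basis of $U_y$ from $r$, $r'$ and members of $\mathcal R\cap K_y$. The fundamental circuit of $u$ lies in $\mathcal R_y$ and contains both $r$ and $r'$.

It follows that the matroid $\mathcal K$ has a connected component on which neither $\alpha$ nor $\beta$ vanishes identically. Otherwise we could group $r$ with the vectors (3.4) coming from the components on which $\beta$ vanishes, and $r'$ with the rest. This would split $\mathcal R_y$ into a direct sum separating $r$ from $r'$.

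Suppose first that $\alpha(k)\beta(k)\ne0$ for some $k\in\mathcal K$. The first and fourth vectors in (3.4) span a plane meeting $Z_y$ in the line through $\alpha(k)r+\beta(k)r'$. The second and third vectors give the line through $\alpha(k)r-\beta(k)r'$.

Otherwise the component contains a circuit $k_1+\dots+k_m=0$ with $\alpha(k_1)\ne0$, $\beta(k_2)\ne0$ and $\alpha(k_2)=0$. Since $\sum_j\alpha(k_j)=0$, we may assume that $\alpha(k_1)\alpha(k_3)<0$. For one $i\in\{1,3\}$, replace $k_i$ by $k_i+\alpha(k_i)r$ and $k_2$ by $k_2+\beta(k_2)r'$. The resulting $m$ members of $\mathcal R'$ span a subspace meeting $Z_y$ exactly in the line through $\alpha(k_i)r+\beta(k_2)r'$. The two choices of $i$ give different lines.

In both cases we have found two different lines of $Z_y$, neither spanned by $r$ or $r'$, to which Lemma 3.6 applies. By that lemma both are spanned by $t$. This contradiction proves Theorem 2.1. □
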